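\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Xalg}{\mathsf{X}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\lifted}{\mathrm{Lifted}}
\newcommand{\vara}{\mathrm{var}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{A short proof of the variance guarantee for lifted samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifted sampler is a variant of a Metropolis--Hastings algorithm that proposes moves in one direction until a proposal is rejected. Gagnon and Maire showed that its asymptotic variance is at most twice that of the original algorithm, plus the variance under the target. We give a short, self-contained proof on general state-spaces. One formula for the accepted moves yields both the balance relations and the ordering of the kernels. We then compare the lifted sampler with a reversible chain whose direction variable is frozen, which reduces both variance inequalities of the theorem to the expansion of one square. Like the original proof, ours uses that the acceptance function is non-decreasing. We show that this property is not automatic, and that the theorem fails for every acceptance function without it. The proof therefore covers all the acceptance functions for which the theorem is true.
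\end{abstract}

\section{Introduction}

Reversible Markov chain Monte Carlo (MCMC) algorithms often undo their latest moves. \textit{Lifting} counters this by attaching to the state $x \in \Xset$ a direction $\nu \in \{-1,+1\}$ \citep{gustafson1998,chen1999,diaconis2000}. On the integers, for instance, a Metropolis--Hastings (MH) algorithm chooses at random between the proposals $x-1$ and $x+1$, whereas its lifted version proposes $x+\nu$ and changes the sign of $\nu$ after each rejection. We write $P_{\MH}$ and $P_{\lifted}$ for the two Markov kernels. Drawing a new direction before every step of the lifted sampler gives a third kernel, $P_{\rev}$, which is reversible and in general differs from $P_{\MH}$.

Working in the framework of \cite{tierney1998}, \citet[Theorem 2]{gagnon2024} showed that $P_{\rev}$ dominates $P_{\MH}/2$ off the diagonal, and that the asymptotic variances satisfy
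\begin{equation}\label{eqn:main}
 \vara(f,P_{\lifted}) \leq \vara(f,P_{\rev}) \leq 2\,\vara(f,P_{\MH}) + \Var_\pi[f],
\end{equation}
where $\pi$ is the target distribution. Their proof has four stages.
\begin{enumerate}
 \item A Radon--Nikodym derivative for the proposal of $P_{\rev}$ is computed separately on four regions of $\Xset^2$, and the balance relations are deduced from it.
 \item The ordering of the kernels is derived from a lemma on acceptance functions.
 \item The second inequality in \eqref{eqn:main} is obtained from a variational formula, by extending a lemma of \cite{andrieu2018}.
 \item The first inequality is taken from Theorem 7 of \cite{andrieu2021}.
\end{enumerate}
The usual route to the last result is to compute the adjoint of $P_{\lifted}$, to relate $(P_{\lifted}+P_{\lifted}^*)/2$ to $P_{\rev}$, and to apply a theorem comparing a chain with its additive reversibilization, such as that of \cite{chen2013}. See also Appendix B of \cite{ascolani2026}.

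The purpose of this paper is to shorten this argument, including the parts that it imports. We replace Stages 1 and 2 with one formula. It expresses the flow of accepted moves through a symmetric function of two variables, whose symmetry gives the balance relations and whose monotonicity gives the ordering. We replace Stages 3 and 4 with one elementary lemma, used twice. What makes this possible is that the accepted moves in either direction, taken alone, have the same Dirichlet form as $P_{\rev}$. The Dirichlet form of $P_{\lifted}$ is thus that of two disconnected copies of $P_{\rev}$, plus a non-negative term due to the rejections.

Several of the ingredients are known. The use of $P_{\rev}$ as an intermediate kernel, and the observation that conditioning on a direction can only increase the proposal probabilities in that direction, are from \cite{gagnon2024}. Writing the accepted flow in a symmetric form goes back to \cite{hastings1970}. Our lemma is a version of the Peskun-type comparisons for reversible chains \citep{peskun1973,caracciolo1990,tierney1998,andrieu2018}, in which one of the chains may be non-reversible. \citet[Theorem 4.4]{huang2020} proved such a version under ergodicity and spectral conditions, and the resolvent technique that we use for it is classical \citep{komorowski2012}. Our contribution is the reduction of the whole theorem to these ingredients, and in particular the comparison with two disconnected copies of $P_{\rev}$, which we have not seen elsewhere.

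The statement of the theorem needs one correction. The acceptance probabilities are built from a function $\varphi$ satisfying $\varphi(r)=r\varphi(1/r)$. Lemma 1 of \cite{gagnon2024} asserts that every such function with values in $[0,1]$ is non-decreasing, and their proof of \eqref{eqn:main} relies on this. The Metropolis and Barker functions are non-decreasing, but the assertion is false in general. We therefore state monotonicity as a hypothesis where it is used, and we prove that it is necessary.

Section \ref{sec:general} contains the definitions and the complete proof, with the theorem in its last sub-section. Section \ref{sec:example} establishes the necessity of monotonicity with a three-state example, and Section \ref{sec:conclusion} concludes.

\section{MH and lifted algorithms: Definitions and a direct comparison}\label{sec:general}

We recall the MH kernel in Section \ref{sec:MH}. In Section \ref{sec:lifted}, we recall the other two kernels and establish the relations between the three. The asymptotic variances are compared in Section \ref{sec:comparison}.

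\subsection{Generalized MH algorithm}\label{sec:MH}

Let $(\Xset,\Xalg)$ be a measurable space with measurable singletons, $\pi$ a probability distribution on it, and $Q$ a Markov kernel. Following \cite{tierney1998}, consider the measure
\[
 \eta(\dd x,\dd y) := \pi(\dd x)\,Q(x,\dd y) + \pi(\dd y)\,Q(y,\dd x),
\]
which is invariant under the exchange of $x$ and $y$. Fix a density $h:\Xset^2\to[0,\infty)$ such that
\[
 \pi(\dd x)\,Q(x,\dd y) = h(x,y)\,\eta(\dd x,\dd y).
\]
Set $r(x,y):=h(y,x)/h(x,y)$ if $h(x,y)\,h(y,x)>0$, and $r(x,y):=0$ otherwise.

An \textit{acceptance function} is a measurable $\varphi:(0,\infty)\to[0,1]$ such that $\varphi(r)=r\varphi(1/r)$ for all $r>0$. We extend it by $\varphi(0):=0$. The Metropolis and Barker functions are $1\wedge r$ and $r/(1+r)$. The accepted moves of the MH algorithm and its Markov kernel are
\begin{align*}
 T_{\MH}(x,\dd y) &:= \varphi(r(x,y))\,Q(x,\dd y),\\
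 P_{\MH}(x,\dd y) &:= T_{\MH}(x,\dd y) + (1-T_{\MH}(x,\Xset))\,\delta_x(\dd y).
\end{align*}

\subsection{Generalized auxiliary and lifted samplers}\label{sec:lifted}

Directions are specified by sets $\N_{-1}(x)$ and $\N_{+1}(x)$, with $\{(x,y):y\in\N_\nu(x)\}$ measurable for each $\nu$. We write $q_\nu(x):=Q(x,\N_\nu(x))$ and work under the assumption of \cite{gagnon2024}.

\begin{Assumption}\label{ass:sets}
For all $x,y\in\Xset$, $A\in\Xalg$ and $\nu\in\{-1,+1\}$:
\begin{enumerate}
 \item[(i)] $Q(x,A)=Q(x,A\cap\N_{-1}(x))+Q(x,A\cap\N_{+1}(x))$;
 \item[(ii)] the conditions $y\in\N_\nu(x)$ and $x\in\N_{-\nu}(y)$ are equivalent, and they imply that $q_\nu(x)>0$ and $q_{-\nu}(y)>0$.
\end{enumerate}
\end{Assumption}

In direction $\nu$, the proposal distribution is $Q(x,\cdot\,)$ conditioned on $\N_\nu(x)$. The accepted moves form the sub-probability kernel
\[
 T_\nu(x,\dd y) := \ind(y\in\N_\nu(x))\;
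 \varphi\!\left(r(x,y)\,\frac{q_\nu(x)}{q_{-\nu}(y)}\right)\frac{Q(x,\dd y)}{q_\nu(x)},
\]
where the expression is zero wherever the indicator vanishes. The auxiliary and lifted kernels are
\begin{align*}
 P_{\rev}(x,\dd y) &:= \frac12\sum_{\nu\in\{-1,+1\}}
 \bigl[T_\nu(x,\dd y)+(1-T_\nu(x,\Xset))\,\delta_x(\dd y)\bigr],\\
 P_{\lifted}((x,\nu),\dd(y,\nu')) &:= T_\nu(x,\dd y)\,\delta_\nu(\dd\nu')
 +(1-T_\nu(x,\Xset))\,\delta_x(\dd y)\,\delta_{-\nu}(\dd\nu').
\end{align*}
These kernels coincide, at every state, with those of \cite{gagnon2024}. Their acceptance probability differs from the one above only on $\N_{-1}(x)\cap\N_{+1}(x)$, which is $Q(x,\cdot\,)$-null by (i). Their boundary states are those where some $q_\nu(x)$ vanishes. In that case $\N_\nu(x)$ is empty by (ii), so $T_\nu(x,\cdot\,)=0$, as in their definition.

The next proposition contains everything that we need to know about the construction.

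\begin{Proposition}\label{prop:flow}
Under Assumption \ref{ass:sets}, for $\nu\in\{-1,+1\}$,
\begin{equation}\label{eqn:balance}
 \pi(\dd x)\,T_{\MH}(x,\dd y)=\pi(\dd y)\,T_{\MH}(y,\dd x),\qquad
 \pi(\dd x)\,T_\nu(x,\dd y)=\pi(\dd y)\,T_{-\nu}(y,\dd x).
\end{equation}
If $\varphi$ is non-decreasing, then also, for all $x\in\Xset$ and $A\in\Xalg$,
\begin{equation}\label{eqn:domination}
 T_{-1}(x,A)+T_{+1}(x,A)\geq T_{\MH}(x,A).
\end{equation}
\end{Proposition}

\begin{proof}
For $a,b\geq0$, let $m(a,b):=a\,\varphi(b/a)$ if $ab>0$, and $m(a,b):=0$ otherwise. Then $m(ta,tb)=t\,m(a,b)$ for $t\geq0$, and the identity $\varphi(r)=r\varphi(1/r)$ says that $m(a,b)=m(b,a)$. With this notation, $T_{\MH}(x,\dd y)=m(1,r(x,y))\,Q(x,\dd y)$ and
\begin{equation}\label{eqn:formula}
 T_\nu(x,\dd y)=\ind(y\in\N_\nu(x))\;
 m\!\left(\frac{1}{q_\nu(x)},\frac{r(x,y)}{q_{-\nu}(y)}\right)Q(x,\dd y).
\end{equation}
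Multiplying by $\pi(\dd x)$ and moving $h(x,y)$ inside $m$ gives
\begin{align*}
 \pi(\dd x)\,T_{\MH}(x,\dd y)&=m\bigl(h(x,y),h(y,x)\bigr)\,\eta(\dd x,\dd y),\\
 \pi(\dd x)\,T_\nu(x,\dd y)&=\ind(y\in\N_\nu(x))\;
 m\!\left(\frac{h(x,y)}{q_\nu(x)},\frac{h(y,x)}{q_{-\nu}(y)}\right)\eta(\dd x,\dd y),
\end{align*}
both sides being null where $h(x,y)\,h(y,x)=0$. By (ii) and the symmetry of $m$ and $\eta$, the right-hand sides are unchanged when $(x,y,\nu)$ is replaced by $(y,x,-\nu)$. This proves \eqref{eqn:balance}.

If $\varphi$ is non-decreasing, then $m$ is non-decreasing in its second argument, and hence in its first by symmetry. Since $q_\nu(x)\leq1$ and $q_{-\nu}(y)\leq1$, the value of $m$ in \eqref{eqn:formula} is at least $m(1,r(x,y))$. Summing over $\nu$ and using (i) proves \eqref{eqn:domination}.
\end{proof}

By \eqref{eqn:balance}, $P_{\MH}$ and $P_{\rev}$ are $\pi$-reversible. Also, $P_{\lifted}$ leaves invariant the product $\bar\pi$ of $\pi$ and the uniform distribution on $\{-1,+1\}$. Indeed, after one step from $\bar\pi$, the mass of $A\times\{\nu\}$ is
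\[
 \frac12\int\pi(\dd x)\,T_\nu(x,A)+\frac12\int_A\pi(\dd x)\,(1-T_{-\nu}(x,\Xset))=\frac12\,\pi(A),
\]
again by \eqref{eqn:balance}.

\subsection{The comparison}\label{sec:comparison}

Let $\{Z_k\}$ be a stationary Markov chain with kernel $P$ and marginal distribution $\rho$. We use $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\rho)$, on which $P$ is a contraction. For $f\in L^2(\rho)$, let $\gamma_k:=\Cov[f(Z_0),f(Z_k)]$ and
\[
 V_n:=\Var\left[\sum_{k=1}^n f(Z_k)\right]=n\gamma_0+2\sum_{k=1}^{n-1}(n-k)\gamma_k.
\]
The asymptotic variance is $\vara(f,P):=\lim_n V_n/n$, when this limit exists in $[0,\infty]$. It always exists if $P$ is reversible \citep{tierney1998}.\footnote{For completeness, take $f$ centred and let $a_j:=\gamma_0+\dots+\gamma_{j-1}$. Reversibility gives $\gamma_{2k}+\gamma_{2k+1}=\ip{P^kf}{(I+P)P^kf}\geq0$, a fact familiar from \cite{geyer1992}, and shows that $\gamma_{2k}=\|P^kf\|^2$ is non-increasing. Hence $a_j$ has a limit in $[0,\infty]$ along even $j$ and along odd $j$, so that $V_n/n=(2/n)\sum_{j=1}^n a_j-\gamma_0$ has a limit.} For $\lambda\in[0,1)$, the $\lambda$-asymptotic variance is
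\[
 \vara_\lambda(f,P):=\gamma_0+2\sum_{k\geq1}\lambda^k\gamma_k
 =\sum_{n\geq1}(1-\lambda)^2\,n\lambda^{n-1}\,\frac{V_n}{n},
\]
where the equality holds because $(1-\lambda)^2\sum_{n>k}(n-k)\lambda^{n-1}=\lambda^k$ for $k\geq0$. The weights of the terms $V_n/n$ are non-negative, sum to $1$, and each tend to $0$ as $\lambda\uparrow1$. We thus have the standard Abelian implication
\begin{equation}\label{eqn:abel}
 \lim_{\lambda\uparrow1}\vara_\lambda(f,P)=\vara(f,P)\quad\text{whenever $\vara(f,P)$ exists.}
\end{equation}
Finally, the Dirichlet form of $P$ is
\[
 \D_P(u):=\ip{u}{(I-P)u}=\frac12\int(u(z')-u(z))^2\,\rho(\dd z)\,P(z,\dd z'),\qquad u\in L^2(\rho).
\]
The second expression follows from stationarity alone, by expanding the square.

\begin{Lemma}\label{lemma:square}
Let $P$ be a Markov kernel leaving $\rho$ invariant and $K$ a $\rho$-reversible Markov kernel. Suppose that $\D_K\leq c\,\D_P$ on $L^2(\rho)$ for some $c\geq1$. Then, for all $f\in L^2(\rho)$ and $\lambda\in[0,1)$,
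\[
 \vara_\lambda(f,P)\leq c\,\vara_\lambda(f,K)+(c-1)\Var_\rho[f].
\]
\end{Lemma}

\begin{proof}
We may take $f$ centred. Let $u:=\sum_{k\geq0}\lambda^kP^kf$ and $v:=\sum_{k\geq0}\lambda^kK^kf$. Then $\vara_\lambda(f,P)=2\ip{u}{f}-\|f\|^2$ and $\vara_\lambda(f,K)=2\ip{v}{f}-\|f\|^2$, so the claim is that $\ip{u}{f}\leq c\ip{v}{f}$.

The operator $B:=I-\lambda K$ is self-adjoint and non-negative, and $Bv=f=(I-\lambda P)u$. By hypothesis,
\[
 \ip{u}{Bu}=(1-\lambda)\|u\|^2+\lambda\D_K(u)
 \leq c\,\bigl[(1-\lambda)\|u\|^2+\lambda\D_P(u)\bigr]=c\ip{u}{f}.
\]
Therefore,
\[
 0\leq\ip{u-cv}{B(u-cv)}=\ip{u}{Bu}-2c\ip{u}{f}+c^2\ip{v}{f}
 \leq c\,\bigl[c\ip{v}{f}-\ip{u}{f}\bigr].\qedhere
\]
\end{proof}

We can now prove Theorem 2 of \cite{gagnon2024}. A function $f$ on $\Xset$ is identified with the function $(x,\nu)\mapsto f(x)$ on the lifted state-space.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:sets} hold and let $f\in L^2(\pi)$.
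\begin{enumerate}
 \item For any acceptance function $\varphi$,
 \[
  \vara(f,P_{\lifted})\leq\vara(f,P_{\rev})
 \]
 whenever the left-hand side exists, and in particular whenever $\lim_{\lambda\uparrow1}\vara_\lambda(f,P_{\lifted})=\vara(f,P_{\lifted})$.
 \item If $\varphi$ is non-decreasing, then
 \[
  P_{\rev}(x,A\setminus\{x\})\geq\frac12\,P_{\MH}(x,A\setminus\{x\})
  \quad\text{for all $x\in\Xset$ and $A\in\Xalg$,}
 \]
 and
 \[
  \vara(f,P_{\rev})\leq2\,\vara(f,P_{\MH})+\Var_\pi[f].
 \]
\end{enumerate}
Both variance inequalities also hold with $\vara_\lambda$ in place of $\vara$, for every $\lambda\in[0,1)$.
\end{Theorem}

\begin{proof}
By \eqref{eqn:abel}, it suffices to prove the variance inequalities for $\vara_\lambda$.

\textit{Result 1.} Let $g\in L^2(\pi)$. Since $(g(y)-g(x))^2$ is symmetric in $(x,y)$, its integral with respect to $\pi(\dd x)\,T_\nu(x,\dd y)$ does not depend on $\nu$, by \eqref{eqn:balance}. As $P_{\rev}$ averages over the two directions,
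\begin{equation}\label{eqn:layer}
 \D_{P_{\rev}}(g)=\frac12\int(g(y)-g(x))^2\,\pi(\dd x)\,T_\nu(x,\dd y)
 \quad\text{for each $\nu\in\{-1,+1\}$.}
\end{equation}
Consider the kernel that moves $x$ according to $P_{\rev}$ and keeps $\nu$ frozen:
\[
 K((x,\nu),\dd(y,\nu')):=P_{\rev}(x,\dd y)\,\delta_\nu(\dd\nu').
\]
It is $\bar\pi$-reversible, and $\vara_\lambda(f,K)=\vara_\lambda(f,P_{\rev})$ because $f$ depends only on $x$. For $u\in L^2(\bar\pi)$, we apply \eqref{eqn:layer} to each $u(\cdot,\nu)$:
\[
 \D_K(u)=\frac12\sum_\nu\D_{P_{\rev}}(u(\cdot,\nu))
 =\frac14\sum_\nu\int(u(y,\nu)-u(x,\nu))^2\,\pi(\dd x)\,T_\nu(x,\dd y).
\]
The right-hand side is the contribution of the accepted moves to $\D_{P_{\lifted}}(u)$. The contribution of the rejections is non-negative, so $\D_K\leq\D_{P_{\lifted}}$, and Lemma \ref{lemma:square} applies with $c=1$.

\textit{Result 2.} The ordering of the kernels is \eqref{eqn:domination} for the set $A\setminus\{x\}$. Integrating $(g(y)-g(x))^2$ against it gives $\D_{P_{\MH}}\leq2\,\D_{P_{\rev}}$, and Lemma \ref{lemma:square} applies with $c=2$.
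\end{proof}

Two remarks help to explain why the proof is short. Firstly, it matters that $K$ freezes the direction. The more natural extension of $P_{\rev}$ to the lifted state-space resamples it, but the Dirichlet form of that extension need not be dominated by $\D_{P_{\lifted}}$. At $u(x,\nu)=\nu$ it equals $1$, whereas $\D_{P_{\lifted}}(u)$ is twice the average rejection probability. The kernel $K$ is reducible, which is harmless because Lemma \ref{lemma:square} requires no ergodicity.

Secondly, the proof only involves accepted moves. The proposal distribution of $P_{\rev}$ takes a different form at boundary states, which is the source of the case analysis in \cite{gagnon2024}. Formula \eqref{eqn:formula} is the same at every state.

\section{Illustration: The case of non-monotone acceptance functions}\label{sec:example}

This section is not needed for the proof of Theorem \ref{thm:main}. It shows that the hypothesis on $\varphi$ in Result 2 cannot be weakened.

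Any measurable function from $[1,\infty)$ to $[0,1]$ extends to an acceptance function through $\varphi(r)=r\varphi(1/r)$; see Proposition 1 of \cite{vogrinc2022} for a closely related parametrization. For instance,
\begin{equation}\label{eqn:bad}
 \varphi(r)=(1\wedge r)\,\frac{|1-r|}{1+r}
\end{equation}
is a continuous acceptance function with $\varphi(1/2)=1/6$ and $\varphi(1)=0$. The argument for monotonicity in Lemma 1 of \cite{gagnon2024} only rules out functions that are strictly decreasing on all of $(0,\infty)$.

\begin{Proposition}\label{prop:necessity}
For every acceptance function that is not non-decreasing, there are $\pi$, $Q$, $\N_{\pm1}$ and $f$ on a three-point space such that Assumption \ref{ass:sets} holds and both inequalities in Result 2 of Theorem \ref{thm:main} fail. For the function \eqref{eqn:bad}, they can be chosen so that $\vara(f,P_{\lifted})=\infty$ and $\vara(f,P_{\MH})<\infty$.
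\end{Proposition}

\begin{proof}
Choose $0<s<t$ with $\varphi(s)>\varphi(t)$. Let $\Xset=\{1,2,3\}$, $\N_\nu(x)=\{x+\nu\}\cap\Xset$, and
\[
 \pi\propto(1,t,1),\qquad Q(1,2)=Q(3,2)=1,\qquad Q(2,1)=s/t,\qquad Q(2,3)=1-s/t.
\]
Assumption \ref{ass:sets} holds, $r(1,2)=s$, and $T_\nu(x,x+\nu)=\varphi(\pi(x+\nu)/\pi(x))$ when $x+\nu\in\Xset$. The ordering of the kernels fails because
\[
 P_{\rev}(1,2)=\varphi(t)/2<\varphi(s)/2=P_{\MH}(1,2)/2.
\]

Consider the centred function $f:=\ind_{\{1\}}/\pi(1)-\ind_{\{2\}}/\pi(2)$. We claim that any $\pi$-reversible kernel $K$ with $K(1,3)=0$ satisfies
\begin{equation}\label{eqn:explicit}
 \vara(f,K)+\|f\|^2=\frac{2}{\pi(1)\,K(1,2)}.
\end{equation}
If $K(1,2)=0$, the state $1$ is absorbing, so $V_n\geq n^2/\pi(1)$ and both sides are infinite. Otherwise, $g:=\ind_{\{1\}}/(\pi(1)K(1,2))$ solves $(I-K)g=f$. Telescoping twice gives
\[
 V_n+n\|f\|^2=2\sum_{j=1}^n\ip{f}{g-K^jg}=2n\ip{f}{g}-2\ip{g}{Kg-K^{n+1}g}.
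\]
The last term is bounded and $\ip{f}{g}=1/(\pi(1)K(1,2))$, which proves \eqref{eqn:explicit}. The variance inequality therefore fails as well:
\[
 \vara(f,P_{\rev})+\|f\|^2=\frac{4}{\pi(1)\,\varphi(t)}
 >\frac{4}{\pi(1)\,\varphi(s)}=2\,\vara(f,P_{\MH})+2\|f\|^2.
\]

For the function \eqref{eqn:bad}, take $s=1/2$ and $t=1$. Then $\pi$ is uniform, $\|f\|^2=6$, and \eqref{eqn:explicit} gives $\vara(f,P_{\MH})=30$. The lifted sampler rejects every proposal because $\varphi(1)=0$, so $V_n=6n^2$ and $\vara(f,P_{\lifted})=\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the guarantee of \cite{gagnon2024} from two facts about accepted moves. The flows in the two directions are time reversals of each other, so each has the Dirichlet form of $P_{\rev}$. Together they dominate the flow of the MH algorithm, and averaging them produces the factor $2$. The first fact, and with it the first inequality in \eqref{eqn:main}, holds for every acceptance function. The full guarantee holds for all targets, proposals and choices of directions if and only if the acceptance function is non-decreasing.

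\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2018)]{andrieu2018}
Andrieu, C., Lee, A. and Vihola, M. (2018) Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \textit{Bernoulli}, \textbf{24}, 842--872.

\bibitem[Andrieu and Livingstone(2021)]{andrieu2021}
Andrieu, C. and Livingstone, S. (2021) Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \textit{Ann. Statist.}, \textbf{49}, 1958--1981.

\bibitem[Ascolani et~al.(2026)]{ascolani2026}
Ascolani, F., Manildo, P. and Zanella, G. (2026) A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226, version of October 2026.

\bibitem[Caracciolo et~al.(1990)]{caracciolo1990}
Caracciolo, S., Pelissetto, A. and Sokal, A.~D. (1990) Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. \textit{J. Stat. Phys.}, \textbf{60}, 1--53.

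\bibitem[Chen et~al.(1999)]{chen1999}
Chen, F., Lov\'asz, L. and Pak, I. (1999) Lifting Markov chains to speed up mixing. In \textit{Proc. 31st ACM Symposium on Theory of Computing}, 275--281.

\bibitem[Chen and Hwang(2013)]{chen2013}
Chen, T.-L. and Hwang, C.-R. (2013) Accelerating reversible Markov chains. \textit{Statist. Probab. Lett.}, \textbf{83}, 1956--1962.

\bibitem[Diaconis et~al.(2000)]{diaconis2000}
Diaconis, P., Holmes, S. and Neal, R.~M. (2000) Analysis of a nonreversible Markov chain sampler. \textit{Ann. Appl. Probab.}, \textbf{10}, 726--752.

\bibitem[Gagnon and Maire(2024)]{gagnon2024}
Gagnon, P. and Maire, F. (2024) Theoretical guarantees for lifted samplers. arXiv:2405.15952. Results are numbered as in the version of May 2026.

\bibitem[Geyer(1992)]{geyer1992}
Geyer, C.~J. (1992) Practical Markov chain Monte Carlo. \textit{Statist. Sci.}, \textbf{7}, 473--483.

\bibitem[Gustafson(1998)]{gustafson1998}
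Gustafson, P. (1998) A guided walk Metropolis algorithm. \textit{Stat. Comput.}, \textbf{8}, 357--364.

\bibitem[Hastings(1970)]{hastings1970}
Hastings, W.~K. (1970) Monte Carlo sampling methods using Markov chains and their applications. \textit{Biometrika}, \textbf{57}, 97--109.

\bibitem[Huang and Mao(2020)]{huang2020}
Huang, L.-J. and Mao, Y.-H. (2020) Variational formulas of asymptotic variance for general discrete-time Markov chains. arXiv:2012.13895.

\bibitem[Komorowski et~al.(2012)]{komorowski2012}
Komorowski, T., Landim, C. and Olla, S. (2012) \textit{Fluctuations in Markov Processes: Time Symmetry and Martingale Approximation}. Springer.

\bibitem[Peskun(1973)]{peskun1973}
Peskun, P.~H. (1973) Optimum Monte-Carlo sampling using Markov chains. \textit{Biometrika}, \textbf{60}, 607--612.

\bibitem[Tierney(1998)]{tierney1998}
Tierney, L. (1998) A note on Metropolis--Hastings kernels for general state spaces. \textit{Ann. Appl. Probab.}, \textbf{8}, 1--9.

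\bibitem[Vogrinc et~al.(2022)]{vogrinc2022}
Vogrinc, J., Livingstone, S. and Zanella, G. (2022) Optimal design of the Barker proposal and other locally-balanced Metropolis--Hastings algorithms. arXiv:2201.01123.

\end{thebibliography}

\end{document}
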